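# Greedy Active Learning of Halfspaces: a Quadratic Loss in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the guarantees for greedy pool-based active learning of halfspaces can be improved. Gonen, Sabato and Shalev-Shwartz showed that splitting the volume of the version space is within a factor $O(d\log(1/\gamma))$ of the optimal label complexity under a margin $\gamma$, and within $O(d^2\log(d/c))$ on a grid of accuracy $c$. They left open whether the dependence on the dimension $d$ is necessary. We show that greedy learners can improve both factors by $\log d$ and by no more, whenever $\gamma$ and $c$ are below a fixed inverse polynomial in $d$ and have polynomially many bits. The lower bound is unconditional. It holds for every approximately greedy learner, however it breaks ties and chooses its output. In particular, there is a pool of polynomial size, with $O(\log d)$ bits per coordinate, on which every such learner needs $\Omega(d^2)$ times the optimal number of labels. The matching upper bound is attained by an efficient algorithm.

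## 1 Introduction

We consider a learner that is given a pool of points in $\mathbb R^d$ and must find their labels under an unknown halfspace, paying for each label that it requests. Some pools force every learner to request all the labels (Dasgupta, 2005). A learner is therefore judged by its *approximation factor*: the ratio of its number of queries to $\mathrm{OPT}_{\max}$, the best worst-case number for the same pool.

The *version space* is the set of halfspaces that agree with the answers so far. Tong and Koller (2002) suggested querying the point that divides its volume most evenly. Building on Dasgupta (2005) and Golovin and Krause (2011), Gonen, Sabato and Shalev-Shwartz (2013) gave an efficient approximate implementation of this rule, called ALuMA, and proved two bounds on its approximation factor:

- $O(d\log(1/\gamma))$, if the target has margin $\gamma$;
- $O(d^2\log(d/c))$, if the coordinates of the points are multiples of $c$ in $[-1,1]$.

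They also gave a pool in the plane on which one greedy learner loses a factor $\Omega(\log(1/\gamma)/\log\log(1/\gamma))$, and left open the necessity of the factors $d$ and $d^2$. We know of no stronger published lower bound for this rule.

In the first part of this work we prove a lower bound for both guarantees at once. Let
$$\Lambda=\min\{d\ln(1/\gamma),\ d^2\ln(1/c)\}.$$
For $\gamma$ and $c$ below a fixed inverse polynomial in $d$, we construct one pool on which every approximately greedy learner loses a factor $\Omega(\Lambda/\log\Lambda)$. This covers ALuMA, the exact greedy rule with any tie-breaking, and Query by Committee.

In the second part we give an efficient approximately greedy learner with factor $O(\Lambda/\log d)$. Thus, when $\Lambda$ is polynomial in $d$, the best factor available to greedy learners is $\Theta(\Lambda/\log d)$.

The closest earlier lower bounds concern abstract classes of $H$ equally likely hypotheses. There the greedy rule can lose $\Omega(\log H/\log\log H)$ in average cost (Kosaraju et al., 1999; Dasgupta, 2005), and Li, Liang and Mussmann (2020) proved the tight bound $\Theta(\log H/\log\mathrm{OPT})$. Like those examples, ours repeats a long run of unbalanced queries many times. However, a pool of polynomial size has $\log H=O(d\log d)$, so a quadratic loss cannot come from the number of hypotheses. It has to come from the geometry of volume. Other work obtains guarantees with synthesized queries (Hopkins et al., 2020), with a restricted set of normal directions (Black et al., 2025), or for explicitly listed classes (Price and Zhou, 2023). Those results do not address the volume-splitting rule.

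Several of our tools are borrowed. Chains of linear constraints that force exponentially spread weights are classical in threshold logic (see Håstad, 1994). Our margin estimate uses the determinant argument of Muroga et al. (1961), as do Gonen et al. Our bound on $\mathrm{OPT}_{\max}$ uses a median argument in the style of Fredman (1976). The phase analysis of our algorithm adapts the idea with which Moshkov (1983) and Hegedüs (1995) save a logarithm for finite classes.

## 2 On the challenges in proving a lower bound for halfspaces

Two examples show what a construction has to overcome.

**Example 1.** Before any label is known, every point divides the unit ball exactly in half. A greedy learner may therefore start anywhere. If the pool contains a sequence of nested thresholds that leads to the target, the learner may query the last one and skip the others.

**Example 2.** Identify points with linear forms, and let $S_1,\dots,S_T,G_1,\dots,G_K$ be linearly independent. Take the pool of all differences $S_t-G_k$. Each difference can be the only negative point, so $\mathrm{OPT}_{\max}=KT$. This is so even if the targets that we have in mind put the $S_t$ in a known order, which would make most of the points redundant.

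We must therefore limit the free moves of the learner, and keep the pool easy for all halfspaces, including unintended ones.

Convexity is a further obstacle. In an abstract class one can offer decoy queries that look better than the useful ones. For halfspaces, Lemma 7 shows that when no query is balanced, some facet of the majority cell is within a constant factor of the best query. Hence decoys cannot mislead all approximately greedy learners. This observation is also the source of our upper bound.

## 3 Definitions and Preliminaries

A pool is a set $X\subset\mathbb R^d$ of $m$ nonzero examples. We identify $x\in X$ with the linear form $x(w)=\langle w,x\rangle$. The hypothesis $w$ labels $x$ by $\operatorname{sgn}x(w)$, and we assume that these values are nonzero for the target. A labeling $h$ is *realizable* if some such $w$ induces it. Its margin is
$$\gamma(h)=\max_{\|w\|=1}\min_{x\in X}h(x)\,x(w)/\|x\|.$$
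$\mathrm{OPT}_{\max}$ is the least number of adaptive queries that suffices to identify every realizable labeling. The pool has *accuracy* $c$, where $1/c$ is an integer, if $X\subseteq\{-1,-1+c,\dots,1\}^d$.

Let $P$ be the uniform distribution on the unit ball. On cones it agrees with the standard Gaussian distribution. We write $P(h)$ for the probability of the cone that induces $h$. For a version space $V$, let $V_x^{\pm1}$ be the two parts into which $x$ divides it. The *score* of $x$ is $P(V_x^{+1})P(V_x^{-1})$.

**Definition 3.** A learner is *$\alpha$-approximately greedy* if each of its queries has at least $1/\alpha$ times the largest score in the pool.

We place no restriction on the learner's output or running time. ALuMA is $4$-approximately greedy with any desired confidence.

We use the following known results.

- **(F1)** Every realizable $h$ has $P(h)\ge(\gamma(h)/2)^d$. If the pool has accuracy $c$, then $\gamma(h)\ge(c/\sqrt d)^{d+2}$ (Gonen et al., 2013).
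- **(F2)** A closed halfspace that contains the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum, 1960).
- **(F3)** The volume of a rational polyhedral cone intersected with the unit ball can be estimated within a factor $1.1$, with probability $1-\delta$, in time polynomial in the input length and $\log(1/\delta)$ (Kannan et al., 1997).

## 4 Results for Greedy Active Learning

Our main result is the following lower bound. We outline the idea here and give the full proof in Appendix A.

**Theorem 4.** *There are universal constants $C,C'$ for which the following holds. Let $d\ge C$, $\alpha\ge1$ and $0<\gamma,c\le(\alpha d)^{-C}$, with $1/c$ an integer. There is a pool of at most $\Lambda^3$ points in the unit ball of $\mathbb R^d$ such that:*

1. *The pool has accuracy $c$, and every realizable labeling has margin at least $\gamma$.*
2. *For every learner that is $\alpha$-approximately greedy with probability at least $9/10$ and makes at most*
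$$\frac{\Lambda}{C'\ln(\alpha\Lambda)}\cdot\mathrm{OPT}_{\max}$$
*queries, there is a target on which it errs with probability at least $1/3$.*

*Proof sketch.* Let $Y$ be a sum of $N=\Theta(d)$ positive coordinates, and consider the levels $s_t=\rho^{-t}Y+\rho^t$. Let $g_1,\dots,g_K$ be linear forms in two further coordinates, each of which is the largest in some direction. The pool contains the *tolls* $s_t-g_k$ and the *comparisons* $s_j-s_i$.

Each comparison is a threshold on $Y$, at $\rho^{i+j}$. Multiplying this threshold by $\rho$ multiplies the volume below it by $\rho^N$, which we make a small inverse polynomial. An unqueried toll of the current level then has a much higher score than anything from a later level. So a greedy learner pays $K$ queries at each of $T$ levels. A better learner first sorts the levels and then locates each $g_k$ among them, at constant amortized cost.

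The number of levels is about $d$ times the logarithm of the range of the coefficients, divided by $\log(\alpha\Lambda)$. To enlarge this range we add chains of up to $\Theta(d)$ coordinates, each forced to be about $1/Q$ of the previous one. They simulate a range of $Q^{\Theta(d)}$ with integers of size $Q^{O(1)}$, which gives the second factor of $d$.

Finally, a common term added to the examples makes them nearly parallel. This leaves the learner one free move, which a second copy of the construction absorbs. ∎

The next theorem, proved in Section 5, shows that the logarithm in the denominator can be gained.

**Theorem 5.** *There is a learner that runs in time polynomial in the input length and $\log(1/\delta)$ and, with probability $1-\delta$, is $4$-approximately greedy and identifies the target $h$ using at most*
$$\left(1+\frac{\ln(1/P(h))}{\ln(1+\mathrm{OPT}_{\max}/40)}\right)\mathrm{OPT}_{\max}$$
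*queries. For $d\ge2$ its approximation factor is $O(d\log(2/\gamma(h))/\log d)$. On pools of accuracy $c$ it is $O(d^2\log(d/c)/\log d)$.*

Combining the two theorems gives the exact order.

**Corollary 6.** *Fix constants $\alpha\ge4$ and $k$. Let $d$ be large, $\gamma,c\le d^{-2C}$ and $\Lambda\le d^k$. On pools of accuracy $c$ whose labelings all have margin at least $\gamma$, the best approximation factor of an $\alpha$-approximately greedy learner is $\Theta(\Lambda/\log d)$.*

Taking $c$ of order $\gamma$ gives $\Theta(d\log(1/\gamma)/\log d)$. Taking $\gamma=c^d$ gives $\Theta(d^2\log(1/c)/\log d)$, which is $\Theta(d^2)$ for $c=d^{-2C}$.

## 5 The facet algorithm

In this section we merge parallel examples, since they carry the same information. An example is *essential* for a realizable labeling $Z$ if flipping its label alone gives another realizable labeling (cf. Anthony et al., 1995). The essential examples are the facets of the cone of $Z$. They define this cone, and they can be found by linear programming. A learner that is always correct must query all of them when the target is $Z$, so there are at most $\mathrm{OPT}_{\max}$ of them.

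**Algorithm 1.** Start with $V$ equal to the unit ball, and repeat:

1. For every $x$, estimate $P(V_x^{+1})$ and $P(V_x^{-1})$ within a factor $1.1$. Empty parts are detected exactly. Let $Z(x)$ be the label with the larger estimate, $\hat b_x$ that estimate, and $\hat a_x$ the other one.
2. If all $\hat a_x$ are zero, return $Z$.
3. If some $x$ has $\hat a_x\ge\hat b_x/8$, query it (a *balanced step*). Otherwise query an essential example of $Z$ with the largest $\hat a_x$ (a *facet step*).
4. Update $V$.

Write $a_x=P(V_x^{-Z(x)})$. The following lemma shows that facet steps are well defined and nearly greedy.

**Lemma 7.** *If $a_x\le P(V)/7$ for all $x$, then $Z$ is realizable, and some essential example $x'$ of $Z$ has $a_{x'}\ge\max_x a_x/e$.*

*Proof.* By (F2), the centroid of $V$ lies strictly on the $Z(x)$ side of every $x$, so $Z$ is realizable. If $a_x>0$, the centroid $g$ of $V_x^{-Z(x)}$ is outside the cone of $Z$. Hence $Z(x')\,x'(g)\le0$ for some essential $x'$. Applying (F2) to $V_x^{-Z(x)}$ gives $a_{x'}\ge a_x/e$. ∎

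*Proof of Theorem 5.* No example is queried twice, so there are $O(m^2)$ volume estimates. By (F3) we may assume that all are accurate. The returned labeling is then correct.

In a balanced step both parts have probability at least $P(V)/11$. The score is at least $\frac{10}{121}P(V)^2$, while no score exceeds $P(V)^2/4$.

In a facet step every $x$ has $a_x\le P(V)/7$. By Lemma 7 the query $x'$ satisfies
$$a_{x'}\ge\frac{\max_x a_x}{1.21e}\ge\frac{\max_xa_x}{3.3}.\tag{1}$$
Its score is at least $\frac67P(V)a_{x'}\ge\frac14P(V)\max_xa_x$. So the algorithm is $4$-approximately greedy.

Divide the run into phases. A balanced step is a phase by itself. A phase that begins with a facet step continues as long as the answer agrees with $Z$ and the next step is again a facet step. After an agreeing answer, each part opposite to $Z$ has at most $1/6$ of the remaining probability, so the estimates select $Z$ again. Thus $Z$ is fixed during the phase, and the phase has length $\ell\le\mathrm{OPT}_{\max}$.

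We claim that a phase other than the last, leading from $V$ to $V'$, satisfies
$$P(V)\ge(1+\ell/40)P(V').\tag{2}$$
This is clear for a balanced step. Any other phase ends either with a disagreeing answer or just before a balanced step. In both cases some example has $a_x\ge P(V')/11$ throughout the phase: the last query in the first case, and the next query in the second. By (1), each agreeing answer removes probability at least $P(V')/40$. A disagreeing answer removes at least $6P(V')$. This proves (2).

The version space always has probability at least $P(h)$. Hence the phases other than the last satisfy $\sum\ln(1+\ell/40)\le\ln(1/P(h))$. By concavity,
$$\ell\le\mathrm{OPT}_{\max}\cdot\frac{\ln(1+\ell/40)}{\ln(1+\mathrm{OPT}_{\max}/40)}.$$
Summing, and adding $\mathrm{OPT}_{\max}$ for the last phase, gives the query bound.

Let $r$ be the rank of $X$. There are at least $2^r$ labelings, so $\mathrm{OPT}_{\max}\ge r$. Applying (F1) in the span of $X$ gives $\ln(1/P(h))\le r\ln(2/\gamma(h))$. Since $r/\ln(1+r/40)$ is increasing, the margin bound follows. The second part of (F1) gives the bound for accuracy $c$. ∎

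## 6 Other Approaches: A Theoretical Comparison

Query by Committee (Seung et al., 1992) is a milder way of using volume. On a pool, it repeatedly draws a uniformly random example and two independent uniform hypotheses from the version space, and queries the example if they disagree. Its next query is therefore chosen with probability proportional to the score.

**Corollary 8.** *For large $d$ and $\gamma,c\le d^{-30C}$, Query by Committee loses a factor $\Omega(\Lambda/\log\Lambda)$ on some pool of accuracy $c$ whose labelings all have margin at least $\gamma$.*

*Proof.* Take $\alpha=\Lambda^7$. Since $\Lambda\le d^2\ln\min\{1/\gamma,1/c\}$, the hypothesis of Theorem 4 holds. A given step violates Definition 3 with probability at most $m/\alpha$, and there are at most $m\le\Lambda^3$ steps. So the learner is $\alpha$-approximately greedy with probability at least $1-1/\Lambda$. ∎

One can also split the number of consistent labelings instead of their volume. This rule has approximation factor $O(\log H)=O(d\log m)$ (Arkin et al., 1998), although its direct implementation takes exponential time. On our pools with $c=d^{-2C}$ and $\gamma=c^d$, counting loses $O(d\log d)$ and volume loses $\Omega(d^2)$. Volume is therefore a worse guide than counting by a nearly linear factor, even with $O(\log d)$ bits per coordinate.

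## 7 Discussion

We have shown that the factors $d$ and $d^2$ in the analysis of ALuMA are inherent to greedy splitting of volume, apart from a single logarithm that can be removed. An improvement beyond this logarithm requires queries that are far from greedy.

Some cases remain open. The exponent $C$ in our proof is large, and we have not tried to reduce it. In particular, the lower bound does not cover constant accuracy, such as Boolean pools. When $\Lambda$ is superpolynomial in $d$, our bounds differ by a factor $\log\Lambda/\log d$. Lastly, we do not know whether ALuMA itself gains the factor $\log d$ that Algorithm 1 gains.

## Appendix A. Proof of Theorem 4

Throughout, $d$ exceeds a sufficiently large universal constant. We write $\|f\|_1$ for the sum of the absolute coefficients of a linear form, and $A=B\pm E$ for $|A-B|\le E$. We prove the following statement about integer pools.

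**Proposition 9.** *Let $\alpha\ge1$, and let $Q\ge\max\{d,\alpha\}$ and $1100\le n\le d/1000$ be integers. Set*
$$\Gamma=nd\ln Q,\qquad K=\lfloor\Gamma^2\rfloor,\qquad T=\left\lfloor\frac{\Gamma}{30\ln(\alpha\Gamma)}\right\rfloor.$$
*There is a pool $X\subset\mathbb Z^d$ of at most $\Gamma^3$ examples, with entries at most $Q^{1010}$ in absolute value, such that:*

1. *Every realizable labeling has margin at least $Q^{-20000n}$.*
2. *$\mathrm{OPT}_{\max}\le7K$.*
3. *Under a fixed distribution over targets, every $\alpha$-approximately greedy learner that makes at most $KT$ queries is correct with probability at most $\frac12+\frac1{2K}$.*

We have $d^2\le K\le Q^6$ and $2T+2\le\Gamma\le Q^3/1000$. Also $\ln(\alpha\Gamma)\le4\ln Q$, so $T\ge\lfloor nd/120\rfloor$ is large.

*Proof of Theorem 4 from Proposition 9.* Take
$$Q=\left\lfloor\min\{1/\gamma,1/c\}^{1/C}\right\rfloor,\qquad n=\min\left\{\left\lfloor\frac d{1000}\right\rfloor,\left\lfloor\frac{\ln(1/\gamma)}{20000\ln Q}\right\rfloor\right\}.$$
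For large $C$ these satisfy the hypotheses, and $\Gamma\le\Lambda$. Whichever term attains the minimum defining $n$, we also have $\Gamma=\Omega(\Lambda)$. Multiplying the pool by $c$ places it on the grid and inside the unit ball, without changing margins or scores. Its margins are at least $\gamma$, and $KT\ge(T/7)\,\mathrm{OPT}_{\max}$.

If a learner is approximately greedy only with probability $9/10$, stop it just before its first violation. This lowers its success probability by at most $1/10$. Its original success probability is thus at most $\frac12+\frac1{2K}+\frac1{10}\le\frac23$. ∎

### A.1 The pool

Set
$$M=\lceil d/100\rceil,\quad N=d-M-16n-4,\quad \epsilon=Q^{-n},\quad\rho=\epsilon^{1/T},\quad R=Q^{1000},$$
and let $I=\{0\}\cup\{T,\dots,2T\}$. Then $N\ge0.9d$, and the choice of $T$ gives
$$\rho^N\le(\alpha\Gamma)^{-15}.\tag{3}$$

The coordinates of $w$ are
$$p_1,\dots,p_M,\quad y_1,\dots,y_N,\quad z_1,z_2,\quad b_1,b_2,$$
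together with $16n$ coordinates $r_{\xi,j}$, indexed by the four symbols $\xi\in\{u,Y,z_1,z_2\}$ and by $1\le j\le4n$. Write $\mu=\sum_ip_i$ and $Y=\sum_iy_i$.

The pool contains the **coordinate examples** $p_i,y_i,z_i,b_i$, and two further families, called copy $1$ and copy $2$. To define copy $\sigma$, let
$$u=b_{3-\sigma},\qquad \nu=Q^4\mu+Q^2b_\sigma,\qquad r_{\xi,0}=\xi,\qquad \Delta_{\xi,j}=Qr_{\xi,j}-r_{\xi,j-1}.$$
For $q\in[\epsilon^4,1]$, choose $j\in\{0,\dots,4n\}$ with $1/Q<qQ^j\le1$, and put
$$[q]_\xi=\lfloor Q^{16+j}q\rfloor\, r_{\xi,j}.$$
This integer form will stand in for $Q^{16}q\xi$. For $t\in I$ and $k\in[K]$, define
$$s_t=\rho^{-t}Y+\rho^tu,\qquad g_k(z)=2kKz_1+(2K^2-k^2)z_2,$$
and their integer counterparts
$$S_t=(t+1)R\nu+[\epsilon^2\rho^{-t}]_Y+[\epsilon^2\rho^t]_u,\qquad G_k=Q^{16}g_k(r_{z_1,2n},r_{z_2,2n}).$$
Copy $\sigma$ consists of:

- the **chain examples** $\nu+\Delta_{\xi,j}$ and $\nu-\Delta_{\xi,j}$;
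- the **gate** $Q^3R\nu-r_{u,4n}$;
- the **comparisons** $S_j-S_i$, for $i<j$ in $I$;
- the **tolls** $S_t-G_k$, for $t\in I$ and $k\in[K]$.

The stated bounds on the size and on the entries follow directly. At most $K$ examples are not tolls. We will use the following property repeatedly.

**(M)** Each example of copy $\sigma$ has the form $\beta\nu+f$, where $\beta\ge1$, $f$ does not involve $p$, and $\|f\|_1\le2Q\beta$. For the gate, the comparisons and the tolls, $\|f\|_1\le Q^{-900}\beta$.

Indeed, chain examples have $\beta=1$ and $\|f\|_1\le Q+N$. The others have $\beta\ge R$ and $\|f\|_1\le Q^{30}$.

### A.2 The margin and the optimal label complexity

*Proof of item 1.* The pool spans $\mathbb R^d$. For a realizable $h$, the nonempty polyhedron $\{w:h(x)x(w)\ge1\ \forall x\}$ therefore has a vertex $w$. It solves $Aw=v$, where $v\in\{\pm1\}^d$ and $A$ is an invertible integer matrix whose rows are examples.

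The examples of the two copies depend on $p$ and $y$ only through $\mu$ and $Y$, so they span at most $16n+6$ dimensions. Hence all but $16n+6$ rows of $A$ are unit vectors, and the remaining rows have norm at most $Q^{1011}$. By Hadamard's inequality every minor of $A$ is at most $Q^{1011(16n+6)}$ in absolute value. Cramer's rule gives $\|w\|\le d^{3/2}Q^{1011(16n+6)}$. The margin is at least $1/(\|w\|Q^{1011})\ge Q^{-20000n}$. ∎

*Proof of item 2.* First query all the examples that are not tolls. This reveals the order of the values $S_t(w)$ in each copy. For a fixed copy and a fixed $k$, the labels of the tolls $S_t-G_k$ are then determined by the rank of $G_k(w)$ in this order.

Find these $2K$ ranks one at a time. Let $j$ be a median of the current rank over all the labelings that are still consistent. Querying at most two tolls tells whether the rank is below, equal to, or above $j$. So either the rank is found, or the number of consistent labelings is at least halved; in the latter case, repeat.

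There are at most $2m^d\le2^K$ labelings. The total number of queries is at most $K+2(2K+K)=7K$. ∎

### A.3 Volume estimates

Fix $\sigma$. From now on, the chain examples, gate, comparisons and tolls are those of copy $\sigma$. We call the examples of the other copy *foreign*. The form $\nu$ of that copy equals $Q^4\mu+Q^2u$. So by (M),
$$\text{if }p\ge0\text{ and }\|w\|_\infty=u=1,\text{ then every foreign example is at least }\beta.\tag{4}$$

The unit ball is contained in $[-1,1]^d$ and contains $[-d^{-1/2},d^{-1/2}]^d$. Hence, for any $\ell$ fixed coordinates,
$$P(\text{these coordinates are all at most }\tau\|w\|\text{ in absolute value})\le\tau^\ell d^{d/2}.\tag{5}$$

**The effect of the chains.** Let $U$ be the cone on which all the coordinate examples and chain examples are positive. On $U$ we have $|\Delta_{\xi,j}|<\nu$, so by induction $r_{\xi,j}=Q^{-j}\xi\pm\nu$. With $\lambda=Q^{16}\epsilon^2$, it follows that on $U$
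$$S_t=(t+1)R\nu+\lambda(1\pm Q^{-15})s_t\pm2Q^{16}\nu,\qquad G_k=\lambda g_k(z)\pm4Q^{28}\nu.\tag{6}$$

For $i<j$ in $I$ and $\theta=\rho^{i+j}u$, we have the identity
$$\frac{s_i-s_j}{s_i+s_j}=\frac{1-\rho^{j-i}}{1+\rho^{j-i}}\cdot\frac{\theta-Y}{\theta+Y}.$$
By (3), $\rho\le e^{-1/N}$, so the first factor is at least $1/(4N)$. Therefore
$$\frac{s_i-s_j}{s_i+s_j}\ \begin{cases}\ \ge 1/(8N^2)&\text{if }Y\le(1-1/N)\theta,\\ \ \le-1/(12N^2)&\text{if }Y\ge(1+1/N)\theta.\end{cases}\tag{7}$$

Put $\zeta=Q^{-14}$. In (6) the multiples of $R\nu$ dominate the additive errors, so $S_j-S_i\ge\lambda((1-\zeta)s_j-(1+\zeta)s_i)$. Together with (7), this shows that on $U$
$$S_j-S_i<0\ \Longrightarrow\ Y<(1+1/N)\rho^{i+j}u.\tag{8}$$

**The effect of the gate.** On the slice $u=1$, replace the coordinates $r$ by $\Delta$. This substitution is triangular, with Jacobian $Q^{-16n}$. The gate now depends only on $(p,b_\sigma,\Delta)$. Hence the part of the slice that lies in $U$ and has a negative gate is a product
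$$\Omega\times\{(y,z)>0\},$$
where $\Omega$ is a set in the coordinates $(p,b_\sigma,\Delta)$.

On $\Omega$ we have $Q^3R\nu<\epsilon^4+\nu$, so $Q^3R\nu<2\epsilon^4$. Since $\lambda s_t\ge Q^{16}\epsilon^4$, equation (6) gives, on this product,
$$S_t=\lambda(1\pm\zeta)s_t,\qquad S_t-G_k=\lambda\big((1\pm\zeta)s_t-g_k(z)\big).\tag{9}$$

To bound the volume of $\Omega$ from below, let $\tau=\epsilon^4/(2Q^3R)$. Then $\Omega$ contains the box
$$0<p_i<\frac{\tau}{2MQ^4},\qquad\frac{\tau}{4Q^2}<b_\sigma<\frac{\tau}{2Q^2},\qquad|\Delta_{\xi,j}|<\frac\tau4,$$
because $\tau/4<\nu<\tau$ there. Its sides are at least $Q^{-4n-1009}\ge Q^{-5n}$, and its dimension is $M+1+16n\le d/30$. Thus $\mathrm{Vol}(\Omega)\ge Q^{-nd/6}$.

A cone in $\{u>0\}$ has probability $c_d\int\|w\|^{-d}$, where the integral is over its slice $u=1$ and $c_d=1/(d\,\mathrm{Vol}(\text{unit ball}))\ge1$. Let $W=c_dQ^{-16n}\mathrm{Vol}(\Omega)$. For a set $D$ of positive pairs $(y,z)$, let $\langle D\rangle$ be the cone over $\Omega\times D$. Then
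$$P(\langle D\rangle)\le W\,\mathrm{Vol}(D),\qquad\text{and}\qquad P(\langle D\rangle)\ge e^{-2}W\,\mathrm{Vol}(D)\ \text{ if }Y,z_1,z_2\le1/d\text{ on }D.\tag{10}$$
For the second bound, note that every coordinate other than $u$ is then at most $2/d$ in absolute value, so $\|w\|^2\le1+4/d$.

**Isolating one toll.** For $t\in I\setminus\{0\}$, let $t^-$ be its predecessor in $I$, and let $\theta_t=\rho^{t^-+t}$. Set $0^-=0$ and $\theta_0=1/Q$. Let $\eta=1/(100K^2)$, and note that $\eta>\zeta$.

Working on $u=1$, define $D^+_{t,k}$ and $D^-_{t,k}$ as the sets of positive $(y,z)$ with
$$\frac{\theta_t}2<Y<\Big(1-\frac1N\Big)\theta_t,\qquad\Big|\frac{Kz_1}{z_2}-k\Big|<\frac14,\qquad\frac{g_k(z)}{s_t}\in\begin{cases}(1-2\eta,\,1-\eta)&\text{for }D^+_{t,k},\\(1+\eta,\,1+2\eta)&\text{for }D^-_{t,k}.\end{cases}$$

**Lemma 10.** *On $\langle D^\pm_{t,k}\rangle$, the toll $S_t-G_k$ has sign $\pm$. All other tolls of levels at most $t$ are positive, as are all coordinate, chain and foreign examples. The gate is negative, as is every comparison $S_j-S_i$ with $i+j\le t^-+t$. Moreover,*
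$$P(\langle D^\pm_{t,k}\rangle)\ge e^{-2}Wv_t,\qquad\text{where}\quad v_t=\frac{\rho^{2t^-}\theta_t^N}{2^{17}K^7N!}.$$

*Proof.* The sign of $S_t-G_k$ follows from (9). The signs of the comparisons follow from (7) and (9).

With $\kappa=Kz_1/z_2$ we have
$$g_j(z)=z_2\big(2K^2+\kappa^2-(\kappa-j)^2\big).$$
Hence $g_k\le4K^2z_2$, and $g_k-g_j\ge z_2/2$ for $j\ne k$. So $g_j\le(1-\frac1{8K^2})g_k<(1-\eta)s_t$, and the other tolls of level $t$ are positive.

For $i<t$ in $I$, (7) gives $s_i\ge(1+\frac1{4N^2})s_t\ge(1+25\eta)s_t$. So $g_j<(1-\eta)s_i$ for all $j$, and the tolls of earlier levels are positive.

We have $s_t\le2$ and $K(z_1+z_2)\le g_k\le3$. Thus $Y,z_1,z_2\le1/d$, and both (4) and the lower bound in (10) apply.

It remains to bound the volume. Since $dz_1\,dz_2=(z_2/K)\,d\kappa\,dz_2$, the area in $z$ for a fixed $y$ is at least
$$\frac1{2K}\cdot\frac{\eta s_t^2}{2(4K^2)^2}=\frac{s_t^2}{6400K^7}.$$
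Here $s_t\ge\rho^{t^-}/2$. The volume in $y$ is $\big((1-1/N)^N-2^{-N}\big)\theta_t^N/N!\ge\theta_t^N/(4N!)$. Multiplying gives $\mathrm{Vol}(D^\pm_{t,k})\ge v_t$. ∎

### A.4 The order of the queries

Give the gate and the comparisons the *reference label* $-1$, and all other examples the reference label $+1$. Partition the pool into the following groups, in this order. Some examples in each group are called *required*.

- The coordinate examples, all required.
- The *chain group*: the chain examples, which are required, and the foreign examples.
- $X_0$: the gate and the tolls of level $0$, all required.
- $X_t$, for $t=T,\dots,2T$: the tolls of level $t$, which are required, and all the comparisons $S_j-S_i$ with $i+j\le t^-+t$ that are not in an earlier group.

We will show that the learner must finish the required examples of each group before it moves on. The basic observation is this.

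**(G)** If both parts of $V$ cut by $x$ have probability at least $a>0$, and $P(V_{x'}^{-1})<a/(2\alpha)$, then an $\alpha$-approximately greedy learner does not query $x'$.

Indeed, the score of $x$ is at least $aP(V)/2$, and the score of $x'$ is less than $aP(V)/(2\alpha)$.

The first lemma limits the learner to one free move.

**Lemma 11.** *Suppose that the queries so far are some, but not all, of the coordinate examples and exactly one other example $x_0$, and that all the answers were positive. Then the next query is a coordinate example.*

*Proof.* By (M), every example of either copy is a positive multiple of $\mu+\phi$, where $\phi$ does not involve $p$ and $\|\phi\|_1\le2/Q^2$. Let $\phi_0$ correspond to $x_0$.

Take $w$ Gaussian, conditioned on the answers for the coordinate examples. Its coordinates are independent, and each is normal or half-normal. Hence $\mathbb E|\phi|\le2/Q^2$, the density of $\mu$ is at most $1$, and $\mu$ is independent of all the forms $\phi$. For any example $x'$ of either copy,
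$$\Pr[x_0>0,\ x'<0]\le\mathbb E|\phi_0-\phi'|\le4/Q^2.$$

Let $x$ be an unqueried coordinate example, and fix a sign. With probability at least $1/3$, $x$ has this sign and $|x|<1$. Independently, with probability at least $1/4$, the sum of the coordinates $p_i$ other than $x$ exceeds $2$. If in addition $|\phi_0|<1$, then $x_0>0$. So $x_0>0$ and $x$ has the given sign with probability at least $\frac1{12}-\frac2{Q^2}\ge\frac1{13}$.

Since $4/Q^2<1/(26\alpha)$, the claim follows from (G). ∎

The second lemma handles the remaining groups.

**Lemma 12.** *For each group other than the first and the last, there is $a>0$ such that:*

*(i) For every required $x$ in the group and each sign, with probability at least $a$, $x$ has this sign and all other examples of this and earlier groups have their reference labels.*

*(ii) For every $x'$ in a later group, with probability less than $a/(2\alpha)$, $x'$ is negative and all required examples of earlier groups have their reference labels.*

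*Proof.* **The chain group.** Take $a=Q^{-7d}$. Consider the points with
$$u=z_1=z_2=1,\qquad y_i=\frac1N,\qquad p_i=\frac1{2MQ^4},\qquad b_\sigma=\frac1{2Q^2},$$
so that $\nu=Y=1$, and with either all $\Delta_{\xi,j}=0$, or one of them equal to $2$ or $-2$ and the rest zero. All these points have $\|w\|_\infty=1$. At the first point, all chain examples are positive. At each of the others, exactly one chain example is negative, and every chain example occurs in this way.

At all these points, the chain and foreign examples satisfy $|x|/\beta\ge1$, and the foreign ones are positive, by (4). The forms $x/\beta$ have norm at most $Q^5$, and the coordinate examples have values at least $Q^{-5}$. So all these signs persist on a ball of radius $Q^{-6}$. This ball lies within distance $Q$ of the origin, so its cone has probability at least $Q^{-7d}$. This proves (i).

For (ii), suppose that the coordinate examples are positive and a later example is negative. By (M), $0<p_i<Q^{-900}\|w\|$ for all $i$. By (5) this has probability at most $Q^{-9d}d^{d/2}<a/(2\alpha)$.

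**The group $X_0$.** Take $a=Q^{-nd/5}$. Lemma 10 supplies both signs of each toll, and the negative sign of the gate, with probability at least
$$e^{-2}Wv_0\ge e^{-2}Q^{-16n}\cdot Q^{-nd/6}\cdot Q^{-2N-43}\ge a.$$
For the positive sign of the gate, use the ball above around the point with $\Delta=0$. By (M), the gate and all the tolls are positive on it. Its cone has probability at least $Q^{-7d}\ge a$.

For (ii), we work on $U$. Every comparison has $i+j\ge T$, so by (8) a negative comparison implies $Y<2\epsilon\|w\|$. By (6), $S_t-G_k\ge\lambda(s_t/2-g_k)$. So a negative toll of level $t\ge T$ implies
$$Y<2\rho^tg_k(z)\le8K^2\epsilon\|w\|.$$
In both cases $0<y_i<Q^{13-n}\|w\|$ for all $i$. By (5) the probability is at most
$$Q^{(13-n)N}d^{d/2}\le Q^{-nd/2}<a/(2\alpha).$$

**The group $X_t$, for $T\le t<2T$.** Take $a=e^{-2}Wv_t$. Part (i) is Lemma 10.

For (ii), the required examples of earlier groups place the slice $u=1$ of the event inside $\Omega\times\{(y,z)>0\}$. They also give $G_k<S_{t^-}$ for all $k$. We claim that a negative example $x'$ of a later group implies
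$$Y<(1+1/N)\rho\,\theta_t.$$
If $x'$ is a comparison, then $i+j\ge t^-+t+1$, and (8) applies. If $x'=S_j-G_k$ with $j>t$, then $S_j<G_k<S_{t^-}$, and (8) applies to $S_j-S_{t^-}$.

It follows that $s_{t^-}\le3\rho^{t^-}$. By (9), $z_1+z_2\le g_1(z)\le4\rho^{t^-}$. So the pairs $(y,z)$ in the event have volume at most
$$8\rho^{2t^-}\cdot\frac{e\,\rho^N\theta_t^N}{N!}\le2^{22}K^7\rho^Nv_t.$$
By (10) and (3), the probability of the event is at most
$$2^{25}K^7\rho^Na\le2^{25}\Gamma^{14}(\alpha\Gamma)^{-15}a<\frac a{2\alpha}.\qquad∎$$

*Proof of item 3 of Proposition 9.* Draw $\sigma\in\{1,2\}$ and $k^*\in[K]$ uniformly and independently. Let the target be a point of the cone $\langle D^-_{2T,k^*}\rangle$ of copy $\sigma$. By Lemma 10, it gives every example its reference label, except for the toll $S_{2T}-G_{k^*}$.

Fix the random bits of the learner. All coordinate examples are positive, so its first query $x_0$ outside the coordinate examples does not depend on the target. With probability at least $1/2$ over $\sigma$, either there is no such query or $x_0$ is foreign. Fix such a $\sigma$.

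The answer to $x_0$ is positive. By Lemma 11, the learner queries all the coordinate examples before it queries any further example outside them.

Now suppose that it has queried all the required examples of the groups before some group $\mathcal G$, but not all those of $\mathcal G$, and nothing after $\mathcal G$. Assume that $\mathcal G$ is not the last group, so all the answers were reference labels. Let $x$ be an unqueried required example of $\mathcal G$. The version space contains both events of Lemma 12(i) for $x$. For any later $x'$, the part $V_{x'}^{-1}$ is contained in the event of Lemma 12(ii). By (G), the next query is not in a later group.

By induction, the learner queries all $K(T+1)$ tolls of levels $0,T,\dots,2T-1$ before any example of $X_{2T}$. With at most $KT$ queries it therefore sees only reference labels, and its output does not depend on $k^*$. The $K$ possible targets induce distinct labelings, so it is correct for at most one of them. Its overall success probability is at most $\frac12+\frac1{2K}$. ∎
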